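# A short proof of consistency for inverse optimal control of discrete-time nonlinear stochastic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse optimal control (IOC) infers a cost function from the behaviour of an agent who minimizes it. Wang, Zhang and Ringh proposed a sum-of-squares estimator for discounted nonlinear stochastic systems. They derived its consistency from a uniform law of large numbers and two perturbation lemmas for convex programs. In this paper we give a direct proof that needs none of these. One explicit feasible point forces the estimated Bellman residual to be small at every observation. The residual is Lipschitz, and the observations become dense in the support of the occupation measure, so it is small on that whole support. This gives uniform convergence in place of convergence of an average. Finally, two examples show that two conditions used tacitly in the original proof cannot be omitted.

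## 1 Introduction

An optimal controller is determined by its cost function, and a suitable cost is often hard to write down. IOC estimates one from demonstrations. A basic requirement on such an estimator is consistency: given enough data and a fine enough discretization, the demonstrated behaviour should satisfy the optimality conditions of the estimated cost.

For nonlinear stochastic systems the value function is unknown too, so discretization and sampling errors must be controlled together. Wang, Zhang and Ringh [12, Thm. 4.2] do this for an estimator that minimizes the empirical mean of a nonnegative polynomial Bellman residual. Our purpose is to simplify their proof. The key is that the true residual vanishes at *each* demonstration, so empirical means never have to be compared with expectations.

### 1.1 Related works

Pauwels, Henrion and Lasserre [9] treated deterministic IOC with occupation measures and polynomial optimization. Kamoutsi et al. [6] studied a linear programming formulation for discounted problems on continuous spaces. In the linear-quadratic case, Zhang and Ringh [13] obtained consistency from a uniform law of large numbers.

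The closest work is [12], to which the estimator and the theorem are due. Its proof first derives a uniform law of large numbers from the Arzelà–Ascoli theorem. It then compares the optimal values of four programs: the population program, its empirical version, the version with polynomial value functions, and the fully polynomial version. The sequel [11] treats noisy observations and weak Feller kernels with a different estimator, built on estimated moments. We do not address that setting.

The individual devices used below are known. Restoring the Bellman inequality by subtracting a constant is standard in approximate linear programming [2], and it also appears in [6]. The almost sure density of a sample is the nearest-neighbour lemma of Cover and Hart [1]. Bounding an error by a Lipschitz constant times the distance to the data is the basis of Lipschitz interpolation; see, e.g., [5]. Our approximation lemma combines McShane's extension [8], which [12] also uses, with Landau's kernel [7]. Fatemi et al. [3] exploit zero loss at every demonstration in static inverse optimization. Their bounds grow with the number of parameters, which here tends to infinity before the sample size does.

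### 1.2 The contributions

i. We prove the consistency theorem of [12] by comparing the estimator with a single feasible point. The proof uses no law of large numbers, no compactness in a function space and no intermediate program. It cites only the Bellman equation and Putinar's theorem, both of which already enter the construction of the estimator.

ii. The argument gives more. The residual tends to zero uniformly on the support of the occupation measure, with an explicit bound for each sample size.

iii. We state the conditions on the discretization that the proof in [12] relies on. Two of them are missing from the printed theorem, and we show that the theorem is false without either one.

Sections 2 and 3 recall the model and the estimator. Section 4 contains the proof, Section 5 the examples, and Section 6 concludes.

*Notation.* We write $\langle f,\mu\rangle=\int f\,\mathrm d\mu$ and $s_+=\max\{s,0\}$. The supremum of $|f|$ on $B$ is $\|f\|_{\infty,B}$, with $B$ omitted when it is the whole domain. The total variation norm is $\|\nu\|_{\mathrm{TV}}=\sup_{\|f\|_\infty\le1}\langle f,\nu\rangle$. The class $\mathrm{Lip}(\beta)$ consists of the functions that are $\beta$-Lipschitz in the Euclidean norm. A function of the state is also regarded as a function of the state-action pair.

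## 2 Problem formulation

Consider a Markov control model with state space $X\subset\mathbb R^{n_x}$, action space $A\subset\mathbb R^{n_a}$, transition kernel $Q$ and discount factor $\alpha\in(0,1)$. Put $\mathbb K=X\times A$ and $\eta=(x,a)$. The expert starts from $x_1\sim\mu_1$ and follows a policy $\bar\pi$ that minimizes

$$
J(\pi)=\mathbb E\sum_{t=1}^\infty\alpha^{t-1}\bar\ell(x_t,a_t).
$$

The following assumptions are those of [12].

**Assumption 2.1 (Transition kernel).** The kernel is known, and $\|Q(\cdot|\eta)-Q(\cdot|\eta')\|_{\mathrm{TV}}\le L_Q\|\eta-\eta'\|_2$ for all $\eta,\eta'\in\mathbb K$.

**Assumption 2.2 (State-action set).** Both $X$ and $A$ are products of compact intervals, and every action is allowed in every state.

**Assumption 2.3 (Cost function).** We have $\bar\ell=\bar\theta^T\varphi$, where $\bar\theta\in\mathbb R^{n_\ell}$ and the features $\varphi_1,\dots,\varphi_{n_\ell}\in\mathrm{Lip}(L_\varphi)$ are known.

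**Assumption 2.4 (Initial distribution).** We have $\operatorname{supp}\mu_1=X$.

**Assumption 2.5 (Expert policy).** The policy $\bar\pi$ is deterministic and stationary.

The last two assumptions will not be needed for the main theorem.

We observe the first $M$ members of an i.i.d. sequence of expert trajectories $(\eta_t^i)_{t=1}^N$, $i=1,2,\dots$. Let $\mu_t^{\bar\pi}$ be the law of $\eta_t^i$, and set

$$
\mu=\sum_{t=1}^N\mu_t^{\bar\pi},\qquad S=\operatorname{supp}\mu,\qquad D_M=\{\eta_t^i: i\le M,\ t\le N\}.
$$

The measure $\mu$, denoted $\hat\mu^{\bar\pi,N}$ in [12], has mass $N$.

**Problem 2.6.** From the observed trajectories, estimate a cost $\theta^T\varphi$ and a value function $V$ whose optimality conditions are asymptotically satisfied by $\mu$.

## 3 The algorithm construction

This section recalls the solution of Problem 2.6 proposed in [12], written in terms of functions instead of coefficient vectors.

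### 3.1 The infinite dimensional IOC problem

Let $(q^*V)(\eta)=\int_XV(y)\,Q(\mathrm dy|\eta)$. The Bellman residual of a pair $(\theta,V)$ is

$$
\psi_{\theta,V}=\theta^T\varphi+\alpha q^*V-V.
$$

The operator $q^*$ fixes constants and does not increase the supremum norm. By Assumption 2.1,

$$
q^*V\in\mathrm{Lip}(L_Q\|V\|_\infty). \tag{1}
$$

We use the basic theorem of discounted dynamic programming [4, Sec. 4.2]. Under Assumptions 2.1–2.3, the optimal value function $\bar V$ is bounded and measurable, and

$$
\bar V(x)=\min_{a\in A}(\bar\ell+\alpha q^*\bar V)(x,a),\qquad \min_\pi J(\pi)=\langle\bar V,\mu_1\rangle. \tag{2}
$$

Write $\bar\psi=\psi_{\bar\theta,\bar V}$. The last assumption of [12] excludes trivial costs.

**Assumption 3.1 (Normalization).** We have $\int_{\mathbb K}\bar\psi\,\mathrm d\eta\ge1$.

**Proposition 3.2.** *The function $\bar V$ is Lipschitz, and $\bar\psi\ge0$ on $\mathbb K$. Almost surely, $\bar\psi(\eta_t^i)=0$ for all $i$ and $t$.*

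*Proof.* By (1) and (2), $\bar V$ is a minimum of functions with a common Lipschitz constant, and $\bar\psi\ge0$. Along an expert trajectory $\mathbb E\,(q^*\bar V)(\eta_t)=\mathbb E\,\bar V(x_{t+1})$, so telescoping gives

$$
\sum_{t\ge1}\alpha^{t-1}\,\mathbb E\,\bar\psi(\eta_t)=J(\bar\pi)-\langle\bar V,\mu_1\rangle=0.
$$

Hence each nonnegative variable $\bar\psi(\eta_t)$ is almost surely zero. ∎

For $\beta_V,\beta_C>0$, let $\mathcal B=\{V\in\mathrm{Lip}(\beta_C):\|V\|_\infty\le\beta_V\}$. The infinite dimensional problem [12, (10)] is

$$
\begin{aligned}
\min_{\theta,\ V\in\mathcal B}\quad&\langle\psi_{\theta,V},\mu\rangle\\
\text{s.t.}\quad&0\le\psi_{\theta,V}\le\beta_\psi,\qquad \int_{\mathbb K}\psi_{\theta,V}\,\mathrm d\eta\ge1,\qquad\|\theta\|_1\le\beta_\ell,
\end{aligned} \tag{3}
$$

with bounds large enough to admit $(\bar\theta,\bar V)$. By Proposition 3.2, its optimal value is zero.

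### 3.2 The finite dimensional approximation

Fix degrees $\mathbf d=(d_\psi,d_V)$. Let $\mathcal I$ be Lagrange interpolation of total degree $2d_\psi$ at nodes $\eta_{[j]}\in\mathbb K$. Let $\tilde\varphi$ be an approximation of $\varphi$ by polynomials of degree at most $2d_\psi$. The residual is replaced by the polynomial

$$
\hat\psi_{\theta,V}=\theta^T\tilde\varphi+\mathcal I(\alpha q^*V-V).
$$

The value function ranges over a bounded set $\mathcal V_{d_V}$ of polynomials of degree at most $2d_V$.

Write $\mathbb K=\prod_j[l_j,u_j]$ and $g_j(\eta)=(\eta_j-l_j)(u_j-\eta_j)$. Let $\mathcal Q$ consist of the polynomials $\sigma_0+\sum_j\sigma_jg_j$ in which every $\sigma_j$ is a sum of squares. Its members are nonnegative on $\mathbb K$. Conversely, since $\{\sum_jg_j\ge0\}$ is compact, Putinar's theorem [10] states that every polynomial that is strictly positive on $\mathbb K$ belongs to $\mathcal Q$.

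The estimator $(\theta_{M,\mathbf d},V_{M,\mathbf d})$ is an optimal solution of

$$
\begin{aligned}
\min_{\|\theta\|_\infty\le b_\ell,\ V\in\mathcal V_{d_V}}\quad&\frac1M\sum_{i=1}^M\sum_{t=1}^N\hat\psi_{\theta,V}(\eta_t^i)\\
\text{s.t.}\quad&\hat\psi_{\theta,V}\in\mathcal Q,\qquad\int_{\mathbb K}\hat\psi_{\theta,V}\,\mathrm d\eta\ge1,\qquad\max_j|\hat\psi_{\theta,V}(\eta_{[j]})|\le b_\psi.
\end{aligned} \tag{4}
$$

For the coefficient box $\mathcal V_{d_V}=\{c^Tr:\|c\|_\infty\le b_V\}$ in a polynomial basis $r$, this is exactly [12, (15)].

The proof in [12] relies on three standing conditions, and so does ours.

* **(C1) The bounds are large enough.** We have $\|\bar\theta\|_\infty\le b_\ell$, $\|\bar\psi\|_\infty<b_\psi$, $\|\bar V\|_\infty<\beta_V$ and $\bar V\in\mathrm{Lip}(\beta_C)$. Each polynomial in $\mathcal B$ lies in $\mathcal V_{d_V}$ for all large $d_V$.
* **(C2) The approximations converge.** As $d_\psi\to\infty$, we have $\tilde\varphi\to\varphi$ and $\mathcal Iq^*p\to q^*p$ uniformly on $\mathbb K$, for each polynomial $p$ on $X$.
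* **(C3) The estimates obey the bounds on $V$ in (3).** That is, $V_{M,\mathbf d}\in\mathcal B$.

**Remark 3.3.** Condition (C1) is the convention of [12] that the bounds may be taken arbitrarily large and that the coefficient box relaxes the constraint $V\in\mathcal B$. Condition (C2) is the convergence hypothesis of [12, Lem. 4.7], which is applied there to these functions. Condition (C3) is used in the last display of the proof of [12, Thm. 4.2], where a uniform law established for $V\in\mathcal B$ is applied to the estimate. It is automatic if the constraint $V\in\mathcal B$ is retained, as it is in [12, Lem. 4.6]. Section 5 shows that neither (C2) nor (C3) can be dropped.

We record two immediate consequences. First, $\mathcal IV=V$ when $d_\psi\ge d_V$, and $\hat\psi_{\theta,V}-\psi_{\theta,V}$ is linear in the finitely many bounded coefficients of $(\theta,V)$. Thus (C2) gives, for each fixed $d_V$,

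$$
e_{\mathbf d}:=\sup_{\|\theta\|_\infty\le b_\ell,\ V\in\mathcal V_{d_V}}\|\hat\psi_{\theta,V}-\psi_{\theta,V}\|_\infty\longrightarrow0\qquad(d_\psi\to\infty). \tag{5}
$$

Second, let $\psi_{M,\mathbf d}$ and $\hat\psi_{M,\mathbf d}$ be the exact and polynomial residuals of the estimator. By (1) and (C3),

$$
\psi_{M,\mathbf d}\in\mathrm{Lip}(L),\qquad L:=n_\ell b_\ell L_\varphi+\alpha\beta_VL_Q+\beta_C. \tag{6}
$$

## 4 Consistency analysis

The data enter the error bound only through their covering radius

$$
\rho_M=\max_{\eta\in S}\ \min_{s\in D_M}\|\eta-s\|_2.
$$

**Theorem 4.1.** *Let Assumptions 2.1–2.3 and 3.1 and conditions (C1)–(C3) hold. Then (4) is feasible whenever $d_V$, and then $d_\psi$, are large enough. Almost surely, $\rho_M\to0$ and*

$$
\limsup_{d_V\to\infty}\ \limsup_{d_\psi\to\infty}\ \|\psi_{M,\mathbf d}\|_{\infty,S}\le L\rho_M\qquad\text{for every }M. \tag{7}
$$

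*In particular, the estimator asymptotically attains the optimal value of (3):*

$$
\lim_{M\to\infty}\ \limsup_{d_V\to\infty}\ \limsup_{d_\psi\to\infty}\ \bigl|\langle\psi_{M,\mathbf d},\mu\rangle\bigr|=0\qquad\text{a.s.} \tag{8}
$$

**Remark 4.2.** Equation (8) is the conclusion of [12, Thm. 4.2]. It is printed there with three ordinary limits and proved in the form (8). The two forms agree whenever the inner limits exist. They need not exist, because minimizers need not be unique (Remark 5.3).

We need one classical approximation fact, which we prove for completeness.

**Lemma 4.3.** *Let $\beta>0$. Every $V\in\mathrm{Lip}(\beta)$ on $X$ is a uniform limit of polynomials that are $\beta$-Lipschitz on $X$.*

*Proof.* After adding a constant, assume $V\ge0$. The function

$$
F(x)=\max_{y\in X}\bigl(V(y)-\beta\|x-y\|_2\bigr)_+
$$

is $\beta$-Lipschitz on $\mathbb R^{n_x}$, has compact support, and equals $V$ on $X$. Let $R$ exceed the diameter of $X\cup\operatorname{supp}F$, and let $\kappa_k$ be the probability density proportional to $(R^2-\|z\|_2^2)_+^k$. Put $p_k(x)=\int F(y)\kappa_k(x-y)\,\mathrm dy$.

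For $x\in X$ the positive part in $\kappa_k$ is inactive, so $p_k$ is a polynomial on $X$. As an average of translates of $F$, it is $\beta$-Lipschitz. Finally, $\|p_k-F\|_\infty\le\beta\int\|z\|_2\,\kappa_k(z)\,\mathrm dz\to0$, since $\kappa_k$ concentrates at the origin. ∎

*Proof of Theorem 4.1.* By Proposition 3.2, we may assume that $\bar\psi$ vanishes at all observations. Fix $M$. By (C1), every small enough $\epsilon>0$ satisfies

$$
\|\bar V\|_\infty+\frac{5\epsilon}{1-\alpha}\le\beta_V,\qquad\|\bar\psi\|_\infty+7\epsilon\le b_\psi.
$$

*Step 1: one feasible point.* By Lemma 4.3, choose a polynomial $p\in\mathrm{Lip}(\beta_C)$ with $\|p-\bar V\|_\infty\le\epsilon$. Then

$$
W:=p-\frac{4\epsilon}{1-\alpha}\in\mathcal B.
$$

Using (C1) and (5), take any $d_V$ so large that $W\in\mathcal V_{d_V}$, and then any $d_\psi$ so large that $e_{\mathbf d}\le\epsilon$. Since

$$
\psi_{\bar\theta,W}=\bar\psi+4\epsilon+\alpha q^*(p-\bar V)-(p-\bar V),
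$$

we obtain

$$
\bar\psi+\epsilon\ \le\ \hat\psi_{\bar\theta,W}\ \le\ \bar\psi+7\epsilon\qquad\text{on }\mathbb K.
$$

By the lower bound, $\hat\psi_{\bar\theta,W}$ is strictly positive, hence lies in $\mathcal Q$, and has integral at least one. By the upper bound, it is at most $b_\psi$ everywhere and at most $7\epsilon$ on $D_M$. Thus $(\bar\theta,W)$ is feasible for (4), with objective value at most $7N\epsilon$.

*Step 2: from the data to the support.* By optimality, the numbers $\hat\psi_{M,\mathbf d}(\eta_t^i)$ sum to at most $7MN\epsilon$. They are nonnegative, so each is at most $7MN\epsilon$. Hence $|\psi_{M,\mathbf d}|\le(7MN+1)\epsilon$ on $D_M$. Every point of $S$ is within $\rho_M$ of $D_M$, so (6) gives

$$
\|\psi_{M,\mathbf d}\|_{\infty,S}\le(7MN+1)\epsilon+L\rho_M.
$$

As $M$ is fixed and $\epsilon$ is arbitrarily small, (7) follows.

*Step 3: the data become dense.* For each integer $k\ge1$, cover the compact set $S$ by finitely many open balls of radius $1/k$ centred in $S$. Each such ball $B$ has $\mu_t^{\bar\pi}(B)>0$ for some $t\le N$. The probability that it misses $D_M$ is at most $(1-\mu_t^{\bar\pi}(B))^M$, which tends to zero. Almost surely, therefore, each of these countably many balls eventually contains an observation. Then, for every $k$, we have $\rho_M\le2/k$ for all large $M$. So $\rho_M\to0$.

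Finally, (8) follows from $|\langle\psi_{M,\mathbf d},\mu\rangle|\le N\|\psi_{M,\mathbf d}\|_{\infty,S}$. ∎

The uniform bound also shows that the estimated value function matches the estimated cost at every state.

**Corollary 4.4.** *Suppose in addition that Assumption 2.4 holds. Let $V^\star_{M,\mathbf d}$ be the optimal value function for the cost $\theta_{M,\mathbf d}^T\varphi$. Almost surely, for every $M$,*

$$
\limsup_{d_V\to\infty}\ \limsup_{d_\psi\to\infty}\ \|V_{M,\mathbf d}-V^\star_{M,\mathbf d}\|_\infty\le\frac{L\rho_M}{1-\alpha}.
$$

*Proof.* The projection of $S$ onto $X$ is closed and has full $\mu_1$-measure, so it equals $X$. Let $(TV)(x)=\min_a(\theta_{M,\mathbf d}^T\varphi+\alpha q^*V)(x,a)$. For every $x\in X$,

$$
(TV_{M,\mathbf d}-V_{M,\mathbf d})(x)=\min_a\psi_{M,\mathbf d}(x,a)\in\bigl[-e_{\mathbf d},\ \|\psi_{M,\mathbf d}\|_{\infty,S}\bigr].
$$

The operator $T$ is an $\alpha$-contraction with fixed point $V^\star_{M,\mathbf d}$. Hence $\|V_{M,\mathbf d}-V^\star_{M,\mathbf d}\|_\infty\le\|TV_{M,\mathbf d}-V_{M,\mathbf d}\|_\infty/(1-\alpha)$. Now apply (5) and (7). ∎

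## 5 On the standing conditions

This section is not part of the proof. It shows that (8) fails for the coefficient-box program if (C2) or (C3) is omitted.

Let $X=A=[0,1]$, $N=1$, $\alpha=1/2$ and $\bar\ell=3a^2$. Let $\mu_1$ and every $Q(\cdot|\eta)$ be uniform on $X$. Then $\bar\pi=0$, $\bar V=0$ and $\bar\psi=3a^2$, so Assumptions 2.1–2.5 and 3.1 hold. Moreover, $\langle f,\mu\rangle=\int_0^1f(x,0)\,\mathrm dx$.

Use the coefficient box in the orthonormal Legendre basis of $[0,1]$, and take $\tilde\varphi=\mathcal I\varphi$. Fix any bounds with $b_\ell\ge1$, $b_\psi\ge4$ and $b_V\ge\beta_V\ge2$. The Legendre coefficients of $V$ are bounded by $\|V\|_\infty$, so (C1) holds.

**Example 5.1 (Without (C3)).** Take the single feature $3a^2$. Since $q^*V$ is constant, (C2) holds. For the observed states $x^1,\dots,x^M$, put

$$
w(x)=\prod_{i=1}^M(x-x^i)^2,\qquad v_k=\bigl(1-(1-w)^k\bigr)^2,\qquad V_k=-v_k-\int_0^1v_k\,\mathrm dx,
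$$

where $k=\lfloor d_V/(2M)\rfloor$. Then $0\le v_k\le1$, and $V_k$ lies in the box. For $d_\psi\ge d_V\ge1$,

$$
\hat\psi_{1,V_k}=\psi_{1,V_k}=3a^2+v_k(x).
$$

This is a sum of squares, is at most $4$, has integral at least one, and vanishes on the data. Hence $(1,V_k)$ is optimal for (4). But $v_k\to1$ away from the observed states, so $\langle\psi_{1,V_k},\mu\rangle\to1$ for every $M$. The limit in (8) equals $1$.

**Example 5.2 (Without (C2)).** Take $\varphi=(3a^2,\ (x-\tfrac12)_+)$ and $\bar\theta=(1,0)$, and place all interpolation nodes in $\{x\le\tfrac12\}$. Then $\tilde\varphi_2=0$. The pair $\theta=(1,1)$, $V=0$ has $\hat\psi_{\theta,V}=3a^2$, so it is optimal, and it satisfies (C3). Yet $\langle\psi_{\theta,V},\mu\rangle=1/8$ for all $M$ and $\mathbf d$.

**Remark 5.3.** In Example 5.1, replace $v_k$ by $cw$. For all small $c\ge0$ and large degrees, the resulting pair is optimal and satisfies (C3). Its residual has $\mu$-integral $c\int_0^1w\,\mathrm dx$. Alternating between two values of $c$ as $d_\psi$ grows shows that the inner upper limits in (8) cannot in general be replaced by limits.

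## 6 Conclusions

The consistency theorem of Wang, Zhang and Ringh follows from three facts. A shifted polynomial approximation of the true value function is feasible and has a small objective value. Nonnegativity makes the estimated residual small at each observation. Lipschitz continuity carries this bound to the support of the occupation measure.

The argument depends on the demonstrations being exactly optimal and exactly observed. With observation noise, as in [11], the true residual no longer vanishes on the data, and this proof does not apply.
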